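# CURVES, CAPS AND RANDOM PROJECTIVE SHAPES

Claude

*Autonomous unpublished manuscript*

This paper asks whether projective shape can reveal that landmarks were scattered uniformly. For $m+3$ independent, identically distributed landmarks in $\mathbb{R}P^m$, $m\ge 2$, the answer is no, and we find all the exceptions. Up to projective transformations, exactly one other law gives the same shape distribution as the uniform law, and it is carried by a rational normal curve. One more landmark removes the ambiguity, and both statements are stable under weak convergence. The proof rests on a classification of the laws that minimize the variance of the logarithm of a projective invariant. For $m\ge3$ there are two such laws. In the plane these two are joined by a one-parameter family, the Gauss–Bonnet measures of spherical caps. No density or moment assumptions are made.

**1. Introduction.** Scatter $k$ landmarks independently in $\mathbb{R}P^m$, all with the same law, and keep only their projective shape. The natural model for landmarks without structure is the uniform law or, since the camera is unknown, one of its projective images. These images are the angular central Gaussian laws [21], which in affine coordinates are the multivariate Cauchy laws. They all give the same distribution of shape, which we call the *null distribution*. Does any other law give it? For example, five uniform points of the projective plane look nothing like five uniform points of a circle. Yet we shall see that their projective shapes have exactly the same distribution.

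Mardia and Patrangenaru [16] used a projective frame to identify the space of projective shapes with $(\mathbb{R}P^m)^{k-m-2}$, and related their coordinates to the invariants of Goodall and Mardia [6]. Other versions of the space are studied in [9, 13]. One step of the program in [16] is to pass from a distribution of landmarks to the induced distribution of shape. For the cross-ratio this has been carried out under several models [2, 15, 19], including uniform points on the real and complex projective lines [18, 17].

Our question goes in the opposite direction. For similarity shape, Gaussian landmarks give the uniform distribution on Kendall's space [12], and the recovery of a law from the distribution of a maximal invariant is a classical topic; see [20]. The multivariate Cauchy family has been characterized by its behavior under projective maps [14]. To our knowledge, the problem of recognizing it from projective shape in dimension $m\ge2$ has not been considered.

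Two known ideas enter. One is the Gale duality of Gaussian samples, used in geometric probability by Frick, Newman and Pegden [5] and Kabluchko [11]. The other is an inequality for Steklov eigenvalues [8, 3, 10], which disposes of the case $m=1$. The contribution of this paper is the classification for $m\ge2$, where uniqueness fails.

The paper is arranged as follows. Section 2 introduces three families of landmark laws and shows that two of them give the null distribution when $k=m+3$. Section 3 studies a law by projecting it from its own points. In Section 4, Theorem 4.1 shows that the three families are exactly the laws under which a single invariant has its null distribution. In Section 5, Theorem 5.1 determines, for every $k\ge m+3$, the laws under which the whole shape has the null distribution, and Theorem 5.2 gives the stable version. Section 6 draws the consequences for testing.

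**2. The projective shape of random landmarks.** Call a probability measure $\mu$ on $\mathbb{R}P^m$ *diffuse* if every hyperplane has measure zero. This is the condition for $m+2$ independent points with law $\mu$ to form a projective frame almost surely. All landmark laws below are diffuse.

We recall the coordinates of [16]. Let $p_i=[X_i]$, $i=1,\dots,k$, where $k\ge m+3$, and let $v^1(X),\dots,v^{m+1}(X)$ be the components of a vector $X$ in the basis $X_1,\dots,X_{m+1}$. The projective shape of $(p_1,\dots,p_k)$ is the list of axes

$$[y_i^1:\dots:y_i^{m+1}],\qquad y_i^j=v^j(X_i)/v^j(X_{m+2}),\qquad i=m+3,\dots,k. \tag{2.1}$$

The projective invariants are $\iota_{ji}=y_i^j/y_i^{m+1}$, $j\le m$. By Cramer's rule,

$$\iota_{ji}=\frac{\Delta(X_j,X_{m+2})\,\Delta(X_{m+1},X_i)}{\Delta(X_{m+1},X_{m+2})\,\Delta(X_j,X_i)}, \tag{2.2}$$

where $\Delta(a,b)$ is the determinant of $a$, $b$ and the $m-1$ vectors $X_l$ with $l\le m$, $l\ne j$. Thus an invariant is the cross-ratio of four landmarks projected from $m-1$ others, which we call its *centers*.

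DEFINITION 2.1. For independent landmarks with law $\mu$, let $\sigma_k(\mu)$ be the distribution of the shape (2.1). All cross-ratios of the form (2.2) built from $m+3$ distinct landmarks have the same distribution, and $\iota$ denotes any one of them. The *dispersion* of $\mu$ is
$$D(\mu)=E\log^2|\iota|\in[0,\infty].$$

Since $\iota$ and $1/\iota$ have the same distribution, $D(\mu)$ is the variance of $\log|\iota|$. Both $\sigma_k(\mu)$ and $D(\mu)$ are unchanged when $\mu$ is replaced by a projective image $g\mu$.

DEFINITION 2.2. We use three families of laws.

(a) A *Cauchy law* is a projective image of the uniform law $\lambda_m$. Equivalently, it is the law of $[AZ]$, with $A$ nonsingular and $Z$ standard normal in $\mathbb{R}^{m+1}$.

(b) A *curve law* is a projective image of the law $\kappa_m$ of $[1:T:\dots:T^m]$, where $T$ is standard Cauchy. It is carried by a rational normal curve.

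(c) A *cap law*, defined only for $m=2$, is a projective image of one of the laws $\omega_R$, $0<R<\infty$, on the closed unit disc. Here $\omega_R$ has density
$$\frac{R^2}{2\pi}\,(1+R^2\|x\|^2)^{-3/2}$$
in the open disc, and its remaining mass $(1+R^2)^{-1/2}$ is uniform on the unit circle.

The same formula with $R=0$ gives the uniform law $\omega_0$ on the circle. This is a curve law, by the half-angle parametrization of the circle.

REMARK 2.1. If $X$ is standard bivariate Cauchy, then $\omega_R$ is the law of $X/\max(R,\|X\|)$. On the sphere, after rescaling, it becomes a measure on the cap of angular radius $\arctan R$, equal to $(2\pi)^{-1}$ times the sum of area and of geodesic curvature along the boundary. These are the two terms of the Gauss–Bonnet formula. Different values of $R$ give projectively inequivalent laws, since they put different masses on a conic.

PROPOSITION 2.1. *We have $\sigma_{m+3}(\kappa_m)=\sigma_{m+3}(\lambda_m)$. Both are the distribution of*

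$$\left[\frac{T_1-T_{m+2}}{T_1-T_{m+3}}:\dots:\frac{T_{m+1}-T_{m+2}}{T_{m+1}-T_{m+3}}\right], \tag{2.3}$$

*where $T_1,\dots,T_{m+3}$ are independent standard Cauchy variables.*

PROOF. Let $N\subset\mathbb{R}^{m+3}$ be the two-dimensional kernel of the matrix $(X_1,\dots,X_{m+3})$. If $a,b\in N$ are nonzero, with $a_{m+2}=0$ and $b_{m+3}=0$, then the axis (2.1) is $[a_1/b_1:\dots:a_{m+1}/b_{m+1}]$. Suppose that $N$ is spanned by vectors $(\beta_i)$ and $(\beta_iT_i)$. Taking $a_i=\beta_i(T_i-T_{m+2})$ and $b_i=\beta_i(T_i-T_{m+3})$ gives (2.3).

For $\lambda_m$ take the $X_i$ standard normal. The law of $N$ is then rotation invariant, so it is that of the span of two independent standard normal vectors. These have the form $(\beta_i)$, $(\beta_iT_i)$, with independent standard Cauchy $T_i$.

For $\kappa_m$ take $X_i=(1,T_i,\dots,T_i^m)^T$. Then $N$ has the required form with $\beta_i=\prod_{l\ne i}(T_i-T_l)^{-1}$, because a divided difference of order $m+2$ annihilates polynomials of degree at most $m+1$. □

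REMARK 2.2. The Gaussian half of this proof is the coupling of [11], Proposition 2.5. The other half is the classical Gale transform of points on a rational normal curve [4]. It shows that (2.3) gives the shape of any $m+3$ distinct points $[1:T_i:\dots:T_i^m]$.

**3. Projections and logarithmic potentials.** We begin with the line, for which no novelty is claimed. When $\mu$ has a smooth positive density, $D(\mu)$ is a multiple of the sum of the squared reciprocal Steklov eigenvalues of the disc with boundary weight $\mu$. The following bound is then of the kind obtained in [8, 3]. We prove it for arbitrary measures, using the test functions and the equality argument of [10], Lemmas 2.1 and 2.4.

PROPOSITION 3.1. *If $m=1$, then $D(\mu)\ge\pi^2/3$, with equality if and only if $\mu$ is a Cauchy law.*

PROOF. Identify $\mathbb{R}P^1$ with the unit circle by doubling angles, and put

$$L(z,w)=-\log|z-w|\sim\sum_{j\ne0}\frac{(z\bar w)^j}{2|j|}. \tag{3.1}$$

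Then $\log|\iota|=L(z_2,z_3)+L(z_1,z_4)-L(z_1,z_3)-L(z_2,z_4)$.

We may assume $D(\mu)<\infty$. By Fubini's theorem there are $z_1\ne z_4$ such that $L(z,w)-b(z)-a(w)$ is in $L^2(\mu\otimes\mu)$, where $a=L(z_1,\cdot)$ and $b=L(z_4,\cdot)$. Interchanging $z$ and $w$ and subtracting shows that $a-b\in L^2(\mu)$. The singularities of $a$ and $b$ are at different points, so both are square integrable, and hence so is $L$.

Let $L_0$ be the component of $L$ orthogonal to all functions of one variable. We may replace $L$ by $L_0$ in the formula for $\log|\iota|$, and the four terms are then orthogonal. Thus $D(\mu)=4\|L_0\|^2$.

Put $H(t)=2\pi\mu\{e^{is}:0\le s\le t\}$ and $f_n(e^{it})=e^{inH(t)}$. Since $\mu$ has no atoms, $f_1$ is continuous and carries $\mu$ to the uniform law. Hence the $f_n$ are orthonormal in $L^2(\mu)$. For $n\neq0$ we have $df_n=2\pi i nf_n\,d\mu$, and integration by parts gives
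$$\int w^{-j}f_n(w)\,d\mu(w)=\frac jn\,\hat f_n(j),$$
where $\hat f_n(j)$ is the ordinary Fourier coefficient. The Abel means $-\log|1-rz\bar w|$ of (3.1) are dominated by $|L|$ plus a constant as $r\to1$. Therefore
$$I_n:=\iint L(z,w)\overline{f_n(z)}f_n(w)\,d\mu(z)\,d\mu(w)=\frac1{2n^2}\sum_j|j|\,|\hat f_n(j)|^2 .$$
Taking Abel means of $\overline{f_n}$ in $\int \overline{f_n}f_n\,d\mu=1$ gives $\sum_j j|\hat f_n(j)|^2=n$. Hence $I_n\ge1/(2|n|)$, and Bessel's inequality gives
$$D(\mu)\ge4\sum_{n\ne0}I_n^2\ge\pi^2/3.$$

Equality forces $\hat f_1(j)=0$ for $j<0$. Then $f_1$ extends holomorphically to the disc, is unimodular on the circle and has winding number one. So it is a Möbius map, and $\mu$ is Cauchy. Conversely, (3.1) gives $D(\lambda_1)=\pi^2/3$. □

*Projection from a landmark.* Let $m\ge2$. For $p\in\mathbb{R}P^m$, let $\mu^p$ be the image of $\mu$ under orthogonal projection onto $p^\perp\subset\mathbb{R}^{m+1}$. It is a diffuse law on a copy of $\mathbb{R}P^{m-1}$. For an affine point $p$, it is projectively equivalent to the law of the axis $[x-p]$.

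Given that one of the centers in (2.2) equals $p$, the variable $\iota$ is an invariant of independent landmarks with law $\mu^p$. Hence
$$D(\mu)=\int D(\mu^p)\,d\mu(p).$$
Call $\mu$ *minimal* if $D(\mu)=\pi^2/3$. Induction on $m$ gives the following.

PROPOSITION 3.2. *Let $m\ge2$. Then $D(\mu)\ge\pi^2/3$, and $\mu$ is minimal if and only if $\mu^p$ is minimal for $\mu$-almost every $p$. Under a minimal law, $\iota$ is distributed as the cross-ratio of four independent standard Cauchy variables.*

Projections of Cauchy laws are Cauchy, so Cauchy laws are minimal. By Proposition 2.1, curve laws are minimal too. Minimality constrains the view of $\mu$ only from points of its own support, and this is what leaves room for exceptions.

*The potential.* For $u\in\mathbb{R}^{m+1}$ define
$$F_\mu(u)=\exp\int\log\frac{(u^Tx)^2}{\|x\|^2}\,d\mu([x])\in[0,\|u\|^2].$$
If $g[x]=[Ax]$, then $F_{g\mu}(u)$ is a positive constant multiple of $F_\mu(A^Tu)$. If $\Pi$ is the orthogonal projection onto a subspace $W$ of dimension at least two, and $\mu_W$ is the image of $\mu$, then

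$$F_\mu|_W=c_WF_{\mu_W},\qquad c_W=\exp\int\log\frac{\|\Pi x\|^2}{\|x\|^2}\,d\mu([x])\in[0,1]. \tag{3.2}$$

PROPOSITION 3.3. *For $m\ge1$, a law $\mu$ is Cauchy if and only if $F_\mu$ is a positive definite quadratic form.*

PROOF. For $\lambda_m$ the potential is a positive multiple of $\|u\|^2$, which proves necessity. For sufficiency we may assume that $F_\mu$ is such a multiple. Let $W$ be a two-dimensional subspace. By (3.2), the convolution of $\mu_W$ with the kernel (3.1) is constant, so $\mu_W$ is uniform. Taking $W$ spanned by $e_{m+1}$ and a unit vector $\theta\in\mathbb{R}^m$ shows that $\theta^Tx$ is standard Cauchy in affine coordinates. The Cramér–Wold theorem gives $\mu=\lambda_m$. □

PROPOSITION 3.4. *Let $m\ge2$, let $S$ be the support of $\mu$, and assume that $\mu^p$ is Cauchy for $\mu$-almost every $p$. Then:*

(a) *$\mu^p$ is Cauchy for every $p\in S$.*

(b) *For each $p\in S$, the ball of radius $r$ about $p$ has mass $O(r^{m-1})$.*

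(c) *There is a quadratic form $Q$ on $\mathbb{R}^{m+1}$ such that $F_\mu(u)=Q(u)>0$ whenever $u\ne0$ and the hyperplane $u^Tx=0$ meets $S$.*

(d) *Either $\mu$ is Cauchy, or some hyperplane misses $S$.*

PROOF. (a) Choose $p_n\to p$ with $\mu^{p_n}$ Cauchy. Since $\mu\{p\}=0$, we have $\mu^{p_n}\to\mu^p$ weakly, as measures on $\mathbb{R}P^m$. Write $\mu^{p_n}$ as the law of $[A_nZ]$, where $\|A_n\|=1$ and $A_n$ has range $p_n^\perp$. Along a subsequence $A_n\to A\ne0$, and $\mu^p$ is the law of $[AZ]$. As $\mu^p$ is diffuse in $p^\perp$, the range of $A$ is all of $p^\perp$.

(b) Projection from another point $p'\in S$ is Lipschitz near $p$, and $\mu^{p'}$ has a bounded density on a space of dimension $m-1$.

(c) By (b), the constant in (3.2) is positive for $W=p^\perp$, $p\in S$. So $F_\mu$ is a positive definite quadratic form on each such $p^\perp$. It remains to glue these forms together.

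Choose noncollinear $p_1,p_2,p_3\in S$ and linear coordinates in which $p_i^\perp=\{u_i=0\}$. Let $P_I$ set to zero the coordinates indexed by $I$. Then
$$Q=\sum_{\emptyset\ne I\subset\{1,2,3\}}(-1)^{|I|+1}F_\mu\circ P_I$$
is a quadratic form that equals $F_\mu$ on each $p_i^\perp$.

Call $p\in S$ good if $F_\mu=Q$ on $p^\perp$. Suppose three distinct lines join $p\in S$ to good points other than $p$. Then the quadratic form $F_\mu-Q$ on $p^\perp$ vanishes on three distinct hyperplanes, so $p$ is good. This applies first to every $p\in S$ off the three lines $p_ip_j$. Those points have full measure and lines have measure zero, so it then applies to every $p\in S$.

(d) If every hyperplane meets $S$, apply (c) and Proposition 3.3. □

**4. Laws of least dispersion.** We can now state the classification.

THEOREM 4.1. *Let $\mu$ be a diffuse law on $\mathbb{R}P^m$, $m\ge2$. The following are equivalent:*

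(a) *$D(\mu)$ has its least possible value $\pi^2/3$.*

(b) *The invariant $\iota$ has the same distribution under $\mu$ as under $\lambda_m$.*

(c) *$\mu$ is a Cauchy law, or $\mu$ is a curve law, or $m=2$ and $\mu$ is a cap law.*

Proposition 3.2 gives the equivalence of (a) and (b). We must show that cap laws are minimal and that the list in (c) is complete.

*Case $m=2$.* For a random angle $\psi\in[0,\pi]$ put $U(\phi)=E\log|\cos\phi-\cos\psi|$. By (3.1) and Fubini's theorem, $U$ is integrable and has the cosine series

$$U(\phi)\sim-\log2-2\sum_{n\ge1}\frac{E\cos n\psi}{n}\cos n\phi. \tag{4.1}$$

In particular, $U$ determines the law of $\psi$. If $\mu$ is the law of a bounded random vector $X\in\mathbb{R}^2$, then

$$F_\mu(\theta,-t)=\text{const}\cdot\exp E\log(\theta^TX-t)^2,\qquad\theta\in\mathbb{R}^2,\ t\in\mathbb{R}, \tag{4.2}$$

with a positive constant independent of $\theta$ and $t$.

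PROPOSITION 4.1. *The laws $\omega_R$, $0\le R<\infty$, are minimal.*

PROOF. Let $X$ have law $\omega_R$ and let $\|\theta\|=1$. The open disc and the circle contribute the two terms of the density of $\theta^TX$:
$$\frac{R^2\sqrt{1-t^2}}{\pi\sqrt{1+R^2}\,(1+R^2t^2)}+\frac1{\pi\sqrt{1+R^2}\sqrt{1-t^2}}=\frac{\sqrt{1+R^2}}{\pi(1+R^2t^2)\sqrt{1-t^2}}.$$
Write $R^2=4\beta/(1-\beta)^2$ with $0\le\beta<1$, and put $\theta^TX=\cos\psi$. Then $\psi$ has the Poisson density
$$\frac{1-\beta^2}{\pi|1+\beta e^{2i\psi}|^2}.$$
Thus $E\cos2n\psi=(-\beta)^n$, and $E\cos n\psi=0$ for odd $n$. The density is bounded, so $U$ is continuous, and (4.1) gives

$$U(\phi)=\log\tfrac12|1+\beta e^{2i\phi}|. \tag{4.3}$$

Equivalently,
$$\exp E\log(\theta^TX-t)^2=\tfrac14(1-\beta)^2+\beta t^2,\qquad|t|\le1.$$
Hence $F_{\omega_R}(u)$ is a fixed positive multiple of $\frac14(1-\beta)^2(u_1^2+u_2^2)+\beta u_3^2$ whenever the line defined by $u$ meets the closed disc. For $p$ in that disc, this form is positive definite on $p^\perp$. By (3.2) and Proposition 3.3, the projection of $\omega_R$ from $p$ is Cauchy. Now apply Proposition 3.2. □

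PROPOSITION 4.2. *A minimal law on $\mathbb{R}P^2$ that is not Cauchy is a projective image of $\omega_R$ for some $0\le R<\infty$.*

PROOF. Propositions 3.1 and 3.2 show that Proposition 3.4 applies. After a projective transformation, the support $S$ is a compact subset of $\mathbb{R}^2$. Its convex hull $K$ has interior points. Let $X$ have law $\mu$.

*Step 1: the boundary of $K$ lies in $S$.* Extreme points of $K$ belong to $S$, so it suffices to show that $\partial K$ contains no segment. Otherwise, choose affine coordinates in which $K\subset\{x_2\ge0\}$ and $K\cap\{x_2=0\}$ is the segment from $p'=(-1,0)$ to $p=(0,0)$. Both endpoints are in $S$. Consider
$$A_\eta=\{x\in S:0<x_2\le\eta x_1\}.$$
This is the part of $S\setminus\{p\}$ lying on lines through $p$ with slope in $(0,\eta]$. Since $\mu^p$ is Cauchy, $\mu(A_\eta)\ge c_1\eta$ for small $\eta$, with $c_1>0$.

Let $d_\eta=\sup\{x_1:x\in A_\eta\}$. Compactness gives $d_\eta\to0$ as $\eta\to0$, because $p$ is the only point of $K$ with $x_2=0$ and $x_1\ge0$. Seen from $p'$, the points of $A_\eta$ have slopes $x_2/(1+x_1)\in(0,\eta d_\eta]$. Since $\mu^{p'}$ is Cauchy, $\mu(A_\eta)\le c_2\eta d_\eta$. This is a contradiction.

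It follows that every line meeting $K$ meets $S$. So $F_\mu=Q>0$ on all these lines.

*Step 2: $\partial K$ is an ellipse.* Translate so that $EX=0$, and divide the corresponding form $Q$ by the constant in (4.2). For a unit vector $\theta$, write $\{\theta^Tx:x\in K\}=[a-w,a+w]$, where $a=a(\theta)$ and $w=w(\theta)>0$. Put $\theta^TX=a+w\cos\psi$ and $t=a+w\cos\phi$. By Step 1,

$$\tfrac12\log Q(\theta,-t)=\log w+U(\phi). \tag{4.4}$$

As a function of $\phi$, $Q(\theta,-t)$ is a strictly positive cosine polynomial of degree at most two. By the Fejér–Riesz theorem it equals $\gamma^2|h(e^{i\phi})|^2$, where $\gamma>0$ and $h(\zeta)=1+\alpha\zeta+\beta\zeta^2$ has real coefficients and no zeros in $|\zeta|\le1$. In particular, $|\beta|<1$.

The cosine series of the left side of (4.4) begins with $\log\gamma+\alpha\cos\phi$. Compare this with (4.1), using $E\cos\psi=-a/w$. We obtain $\gamma=w/2$ and $\alpha=2a/w$. Since
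$$|h(e^{i\phi})|^2=\{\alpha+(1+\beta)\cos\phi\}^2+(1-\beta)^2\sin^2\phi,$$
substitution gives the polynomial identity

$$Q(\theta,-t)=\beta t^2+(1-\beta)\,a(\theta)\,t+\tfrac14(1-\beta)^2w(\theta)^2. \tag{4.5}$$

But $Q$ is a single quadratic form in $(\theta,t)$. Hence $\beta$ does not depend on $\theta$, $a(\theta)$ is linear, and $w(\theta)^2$ is a positive definite quadratic form. The support function $a+w$ of $K$ is therefore that of an ellipse.

*Step 3: centering.* Make $K$ the unit disc by an affine map. We move the mean of $\mu$ to the center by a projective automorphism of the disc, as in the usual center of mass normalization for Steklov problems.

The function $F_\mu$ is smooth and positive on the hyperboloid
$$\{(v,\sqrt{1+\|v\|^2}):v\in\mathbb{R}^2\}.$$
For $x$ in the disc, $v^Tx+\sqrt{1+\|v\|^2}\ge v^Tx+\|v\|\ge0$. The vector $(v,\|v\|)$, $v\neq0$, defines a tangent line of the disc, so
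$$F_\mu(v,\sqrt{1+\|v\|^2})\ge F_\mu(v,\|v\|)=Q(v,\|v\|)\ge c_3\|v\|^2$$
with $c_3>0$. Here $Q$ is the form of Proposition 3.4 in the present coordinates. Hence $F_\mu$ attains a minimum on the hyperboloid.

The connected Lorentz group preserves the disc and is transitive on the hyperboloid. We may therefore assume that the minimum is at $v=0$. Differentiating there gives $EX=0$.

*Step 4: identification.* Repeat Step 2 in these coordinates. Now $a=0$ and $w=1$, so $\alpha=0$ and $\gamma=1/2$. Thus (4.3) holds in every direction $\theta$, with one value $\beta\in(-1,1)$.

By (4.1), $E\cos2\psi=-\beta$, so $E(\theta^TX)^2=(1-\beta)/2$. Hence $1-\beta=E\|X\|^2\le1$, and $\beta\ge0$. All one-dimensional marginals of $\mu$ now agree with those of $\omega_R$, where $R^2=4\beta/(1-\beta)^2$. The Cramér–Wold theorem gives $\mu=\omega_R$. □

This proves Theorem 4.1 in the plane.

*Case $m\ge3$.* By a curve we mean an irreducible algebraic curve in complex projective space. A law *charges* a curve if the real points of the curve have positive mass.

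We need three standard facts about a curve $\Gamma\subset\mathbb{C}P^m$, $m\ge3$, that lies in no hyperplane; see [1], Chapter III, Section 1, and [7], Lectures 18 and 20. Let $\Gamma_p$ be the closure of its projection from a point $p$, and let $e_p$ be the degree of the map from $\Gamma$ to $\Gamma_p$.

1. The product $e_p\deg\Gamma_p$ equals $\deg\Gamma$ if $p\notin\Gamma$, and equals $\deg\Gamma-1$ if $p$ is a smooth point of $\Gamma$.
2. For all but finitely many $p\in\Gamma$, the point $p$ is smooth and $e_p=1$. This is the trisecant lemma.
3. If $\deg\Gamma=m$, then $\Gamma$ is a rational normal curve.

PROOF OF THEOREM 4.1 FOR $m\ge3$. Assume the theorem in dimension $m-1$, and let $\mu$ be minimal. The set $G$ of points $p$ for which $\mu^p$ is minimal has full measure. For $p\in G$ there are two possibilities. Either $\mu^p$ is Cauchy and charges no curve, or it charges exactly one curve, which is a rational normal curve of degree $m-1$.

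*Suppose that $\mu$ charges no curve.* If $p\in G$ and $\mu^p$ is not Cauchy, then $\mu$ gives positive mass to a cone $C_p$ with vertex $p$ over a rational normal curve. This cone is an irreducible surface whose only singular point is $p$. Cones with different vertices are therefore different, so they meet in finitely many curves and points, which have mass zero. There can be only countably many such cones.

Hence $\mu^p$ is Cauchy almost everywhere, and Proposition 3.4 applies. If $\mu$ is not Cauchy, we may take its support $S$ to be compact in $\mathbb{R}^m$. Let $p$ be a point of $S$ of largest norm. Then
$$\|x-p\|^2\le2p^T(p-x),\qquad x\in S.$$
So $\|x-p\|\le2\eta$ whenever the direction $e=(x-p)/\|x-p\|$ satisfies $|p^Te|\le\eta$. Since $\mu^p$ is Cauchy, these directions have mass at least $c_4\eta$ for small $\eta$, with $c_4>0$. This contradicts Proposition 3.4(b), because $m-1\ge2$. Thus $\mu$ is Cauchy.

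*Suppose that $\mu$ charges a curve $\Gamma$.* As $\mu$ is diffuse, $\Gamma$ lies in no hyperplane. For every $p\in G$, the law $\mu^p$ charges $\Gamma_p$, so $\deg\Gamma_p=m-1$. The set $G\cap\Gamma$ is infinite, and facts 1 and 2 give $\deg\Gamma=m$. Hence $\Gamma$ is a rational normal curve.

If some $p\in G$ were off $\Gamma$, fact 1 would give

$$m=e_p(m-1), \tag{4.6}$$

which is impossible for $m\ge3$. So $\mu(\Gamma)=1$.

The curve $\Gamma$ has infinitely many real points, so it is defined over $\mathbb{R}$. Projection from $m-1$ of these points is a real isomorphism onto the projective line. After a real projective transformation, $\mu$ is therefore the law of $[1:T:\dots:T^m]$ for a real variable $T$ without atoms.

By Remark 2.2, $\iota$ is a cross-ratio of four independent copies of $T$. Proposition 3.1 shows that $T$ is an affine function of a standard Cauchy variable. An affine substitution acts linearly on $(1,T,\dots,T^m)$, so $\mu$ is a curve law. □

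REMARK 4.1. Equation (4.6) explains why the plane is exceptional. It has the solution $e_p=2$ when $m=2$, so only there can mass on a curve coexist with mass off it.

**5. Laws with the null shape distribution.** Under a cap law, each of the two invariants of five landmarks has its null distribution. We show next that their joint distribution is different. For $m=2$ put
$$M=\max\{|\iota_{15}-1|,\ |\iota_{25}-1|\},$$
which measures how far the axis (2.1) is from the unit point $[1:1:1]$.

PROPOSITION 5.1. *Under $\lambda_2$ we have $P(M\le\varepsilon)\le4\varepsilon$. Under a cap law, $P(M\le\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.*

PROOF. For $\lambda_2$ use (2.3). A rotation of $\mathbb{R}P^1$ depending on $T_5$ sends $T_5$ to infinity and leaves $T_1,\dots,T_4$ independent and standard Cauchy. Then $\iota_{j5}-1=(T_j-T_3)/(T_3-T_4)$. Condition on $T_3,T_4$, and note that $T_3-T_4$ is distributed as $2T$ with $T$ standard Cauchy. This gives
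$$P(M\le\varepsilon)\le E\min\{1,4\varepsilon^2T^2\}\le2E\frac{4\varepsilon^2T^2}{1+4\varepsilon^2T^2}=\frac{4\varepsilon}{1+2\varepsilon}.$$

Now let $x_1,\dots,x_5$ be independent with law $\omega_R$, $0<R<\infty$. Let $\Delta_{ijl}$ be the determinant of $(x_i,1),(x_j,1),(x_l,1)$. By (2.2) and the Plücker relation,
$$|\iota_{15}-1|=\left|\frac{\Delta_{123}\Delta_{245}}{\Delta_{234}\Delta_{125}}\right|,\qquad|\iota_{25}-1|=\left|\frac{\Delta_{123}\Delta_{145}}{\Delta_{134}\Delta_{125}}\right|.$$

Let $B$ be the event that $x_1,x_2,x_3$ are within $1/100$ of $(-\frac12,0),(0,0),(\frac12,0)$, respectively, and that $x_4,x_5$ lie on the unit circle within $1/100$ of $(0,1)$. It has positive probability. On $B$ the denominators are bounded away from zero, so $M\le c_5\xi\eta$, where $\xi=|\Delta_{123}|$ and $\eta=\|x_4-x_5\|$.

Given $B$, the variables $\xi$ and $\eta$ are independent. The density in the open disc is positive and continuous, so $P(\xi\le s\mid B)\ge c_6s$ for small $s$, with $c_6>0$. The points $x_4,x_5$ are uniform on an arc, so $E(\eta^{-1}\mid B)=\infty$. By Fatou's lemma,
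$$\liminf_{\varepsilon\to0}\varepsilon^{-1}P(M\le\varepsilon\mid B)\ge\frac{c_6}{c_5}E(\eta^{-1}\mid B)=\infty.\qquad\square$$

THEOREM 5.1. *Let $\mu$ be a diffuse law on $\mathbb{R}P^m$, $m\ge2$.*

(a) *$\sigma_{m+3}(\mu)=\sigma_{m+3}(\lambda_m)$ if and only if $\mu$ is a Cauchy law or a curve law.*

(b) *For $k\ge m+4$, $\sigma_k(\mu)=\sigma_k(\lambda_m)$ if and only if $\mu$ is a Cauchy law.*

PROOF. Sufficiency in (a) is Proposition 2.1. Necessity follows from Theorem 4.1 and Proposition 5.1.

For (b), note that $\sigma_{m+3}$ is a marginal of $\sigma_k$, so we need only exclude curve laws. Lying on a rational normal curve is a property of the shape, and under a curve law it has probability one. Under $\lambda_m$ it has probability zero, because the first $m+3$ landmarks lie on only one such curve ([7], Theorem 1.18), and the next landmark almost surely misses it. □

*Stability.* The projective group is not compact, and a weak limit of diffuse laws need not be diffuse. The next result shows that control of one invariant is enough to undo any such degeneration.

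PROPOSITION 5.2. *Let $\mu_n$ be diffuse laws under which the distributions of $\log|\iota|$ are tight. Then there are projective transformations $g_n$ such that every weak limit point of $(g_n\mu_n)$ is diffuse.*

PROOF. Draw $2m+3$ independent landmarks from $\mu_n$. Let $g$ take the first $m+2$ to the standard frame $[e_1],\dots,[e_{m+1}],[e_1+\dots+e_{m+1}]$. Write the images of the others as $[Y_1],\dots,[Y_{m+1}]$, with last coordinates equal to one. Let $Y_{I,J}$ be the minor of $Y=(Y_1,\dots,Y_{m+1})$ with rows $I$ and columns $J$, the empty minor being one.

We claim that each $\log|Y_{I,J}|$ is tight as $n$ varies. The entries of $Y$ are invariants or ones, so this holds for $|I|=1$. For distinct $i,i'\in I$ and distinct $j,j'\in J$, consider
$$\frac{Y_{I,J}\;Y_{I\setminus\{i,i'\},\,J\setminus\{j,j'\}}}{Y_{I\setminus\{i\},\,J\setminus\{j\}}\;Y_{I\setminus\{i'\},\,J\setminus\{j'\}}}.$$
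Up to sign, this is a cross-ratio (2.2) of $Y_j,e_i,Y_{j'},e_{i'}$. Its centers are the $e_l$ with $l\notin I$ and the $Y_l$ with $l\in J\setminus\{j,j'\}$. Its absolute value is therefore distributed as $|\iota|$, and the claim follows by induction on $|I|$.

Consequently $\log\delta$ is tight, where
$$\delta=|\det Y|\Big/\prod_l\|Y_l\|.$$
This is a continuous function on $(\mathbb{R}P^m)^{m+1}$. Choose $\varepsilon_r>0$ with $P(\delta<\varepsilon_r)\le8^{-r}$ for all $n$ and all $r\ge1$. By Markov's inequality, $P(\delta<\varepsilon_r\mid g)$ exceeds $2^{-r}$ with probability at most $4^{-r}$. Since $\sum_r4^{-r}<1$, some value $g_n$ of $g$ satisfies
$$(g_n\mu_n)^{\otimes(m+1)}\{\delta<\varepsilon_r\}\le2^{-r}\qquad\text{for all }r.$$
These sets are open, so every weak limit point $\mu$ obeys the same bounds. Hence $\mu^{\otimes(m+1)}\{\delta=0\}=0$, and $\mu$ is diffuse. □

Let $\rho$ be a metric for weak convergence on $\mathbb{R}P^m$. Put $\mathcal N_{m+3}=\{\lambda_m,\kappa_m\}$ and $\mathcal N_k=\{\lambda_m\}$ for $k\ge m+4$. Define
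$$d_k(\mu)=\inf\{\rho(g\mu,\nu):g\text{ projective},\ \nu\in\mathcal N_k\}.$$

THEOREM 5.2. *Let $m\ge2$ and $k\ge m+3$. For diffuse laws $\mu_n$, we have $\sigma_k(\mu_n)\to\sigma_k(\lambda_m)$ weakly if and only if $d_k(\mu_n)\to0$.*

PROOF. By the continuous mapping theorem, $\sigma_k$ is weakly continuous at every diffuse law. Together with projective invariance and Proposition 2.1, this proves sufficiency.

Conversely, suppose that the shape distributions converge. Then the distributions of $\log|\iota|$ are tight. By Proposition 5.2, every subsequence has a further subsequence along which $g_n\mu_n$ converges to a diffuse law $\mu$. By continuity, $\sigma_k(\mu)=\sigma_k(\lambda_m)$. Theorem 5.1 gives $g\mu\in\mathcal N_k$ for some $g$, so $d_k(\mu_n)\to0$ along this subsequence. □

**6. Applications.** Suppose that we observe the shapes of $n$ independent configurations of $k$ landmarks, and wish to test that the landmark law is Cauchy. For $k=m+3$, every test has power equal to its size against every curve law. Away from the laws listed in Theorem 5.1, the problem can be solved uniformly.

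COROLLARY 6.1. *Let $m\ge2$, $k\ge m+3$ and $\varepsilon>0$. There are tests based on the $n$ shapes whose two error probabilities decrease exponentially in $n$, uniformly over Cauchy laws and over all diffuse alternatives with $d_k(\mu)\ge\varepsilon$.*

PROOF. By Theorem 5.2, the shape distributions of these alternatives avoid a weak neighborhood of $\sigma_k(\lambda_m)$. So there are finitely many continuous functions $f_l$ and a number $\eta>0$ such that, under each alternative, the mean of some $f_l$ differs from its null value by at least $\eta$. Reject when some sample mean differs from its null value by more than $\eta/2$, and apply Hoeffding's inequality. □

EXAMPLE 6.1. Pick landmarks uniformly on the rim of a wheel and photograph them from any position off its plane. With five landmarks per configuration, no statistic of the shapes can distinguish these data from uniform clutter. This includes every test based on the extrinsic means of [16]. Adding Gaussian noise gives the landmarks a smooth positive density, but the shape distribution still tends to the null distribution as the noise decreases. With six landmarks per configuration, the noiseless model is recognized almost surely from one shape, since six clutter points do not lie on a conic.

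EXAMPLE 6.2. Take the cap law with $R=\sqrt3$, which puts half of its mass on the rim and half inside. By the proof of Proposition 4.1, the lines joining a given landmark to the others form a Cauchy sample. So for every $k$ and each fixed $j$, the whole row of invariants $(\iota_{j5},\dots,\iota_{jk})$ has its null distribution. By Proposition 5.1, the single pair $(\iota_{15},\iota_{25})$ does not. This alternative can be detected only by combining cross-ratios with different centers.

REMARK 6.1. Our results identify the laws that share the null distribution. They do not decide whether $\sigma_{m+4}(\mu)$ determines an arbitrary diffuse law $\mu$ up to a projective transformation.
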